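# Superadditive Entanglement Distillation from One Controlled Swap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Polloreno's theorem that, for a family of degradable states on $\mathbb C^5\otimes\mathbb C^5$, joint preprocessing raises the Bell-pair yield at an intermediate budget of forward bits. Separate and joint processing nevertheless agree at zero budget and first reach the same maximum at the same cost. The states mix a three-label data sector, two of whose reference signals are sufficiently close, with a helper sector whose noise is then taken sufficiently small. We neither locate the best one-copy instrument nor estimate its score. One entropy expansion and a dimension count single out a direction in its memory. The same expansion shows that swapping the helper's excitation into this direction raises the score.

---

Must one find the best one-copy protocol in order to beat it? Polloreno [1], answering a question of Wilde [2], showed that distillation from a degradable state can be superadditive when forward bits are limited. The difficult step there is a sharp estimate of the one-copy optimum [1, Lemma 1]. It requires solving a binary problem, reducing to real qubit memories, controlling a singular Hessian, constructing a supporting plane, and bounding a third eigenvalue. We will prove the theorem without any of these steps, by applying Siddhu's log-singularity method [3] to an optimizer that remains unknown.

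Let $E_{\rm sep}(c)$ and $E_{\rm coll}(c)$ be the best net Bell-pair yields per copy at zero net qubit rate and at most $c$ forward bits per copy. Alice's preprocessing instrument acts on single copies in the first case and on arbitrary blocks in the second. Asymptotic coding, time sharing and resource conversions are allowed in both. The following statement contains Theorem 1 of Ref. [1].

***Theorem 1.***—Let $\rho_{AB}=\frac12\rho_N\oplus\frac12\rho_M$ be the state on $\mathbb C^5\otimes\mathbb C^5$ defined by Eq. (1) below, with any strictly positive label distribution $w$ and any angle $0<\theta<\pi/4$. Take the signal splitting $\delta>0$ sufficiently small, and then the helper noise $a>0$ sufficiently small. Then $\rho$ is degradable and has the following properties.

1. $E_{\rm sep}(0)=E_{\rm coll}(0)=0$.
2. Both yields have maximum $J_1=D_\to(\rho)=I(A\rangle B)_\rho$ and attain it exactly when $c\ge c_0$, where
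$$J_1=\tfrac12[H(w)-S(R_N)],\qquad c_0=\tfrac12S(R_N).$$
3. A two-copy instrument yields strictly more than $E_{\rm sep}$ at some budget in $(0,c_0)$.
4. Pairing data with helpers in a long block gives $E_{\rm coll}(c_*)-E_{\rm sep}(c_*)\ge\Delta/2>0$ at some $c_*\in(0,c_0)$. Here $\Delta$, given in Eq. (8), is the surplus of one data–helper pair over its two separate optima.

The proof follows an intermediate result about optimal memories. We use the data sector $N$ and helper sector $M$ of Ref. [1], whose purifications are

$$
|\psi_N\rangle=\sum_{i=1}^3\sqrt{w_i}\,|i\rangle_A|i\rangle_B|\phi_i\rangle_R,\qquad
|\psi_M\rangle=\sum_{b,r\in\{0,1\}}\sqrt{\pi_b\pi_r}\,|b\oplus r\rangle_A|b\rangle_B|r\rangle_R. \tag{1}
$$

Here $\pi=(1-a,a)$, and the signals are $\phi_i=\cos\theta_i|0\rangle+\sin\theta_i|1\rangle$ with $(\theta_1,\theta_2,\theta_3)=(\theta+\delta,\theta-\delta,-\theta)$. Subscripts $N$ and $M$ mark the registers of a sector. We write $\gamma=\cos2\theta\in(0,1)$ and $[v]=|v\rangle\langle v|$, and take logarithms to base two. A forward bit will be priced at $\mu>0$ ebits, and we put
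$$\kappa=1+\mu,\qquad t=\mu/\kappa,\qquad L(\epsilon)=\epsilon\log(1/\epsilon).$$

The idea is that Alice runs an optimal data instrument and leaves her helper qubit idle. For one outcome and one label, she then moves the helper's rare excitation into the memory she keeps for the data. This changes the yield and the cost by multiples of $L(a)$, up to $O(a)$. The sign of the net gain depends only on the supports of the states involved, so supports are all we need to know about the optimizer.

***An optimal pure memory has a spare direction.***—A *preparation* consists of a joint distribution $p(x,i)$ for a finite flag $X$ and a label $Y\sim w$, together with unit memory vectors $u_{xi}$. Its state and value are

$$
\sum_{x,i}p(x,i)\,[x]_X\otimes[i]_Y\otimes[\phi_i]_R\otimes[u_{xi}]_P,\qquad
g=H(Y|X)-\kappa S(RP|X)+\mu S(P|X). \tag{2}
$$

We will see that the largest value of $g$ is the best one-copy score of the data.

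A *branch* is a flag value of positive probability. Its three memory vectors fit in $\mathbb C^3$. Its posterior and its value form a point in a three-dimensional affine space, so by Carathéodory's theorem four branches reproduce any value of $g$. We therefore use four flag values and $P=\mathbb C^3$. These preparations form a compact set independent of $\delta$, and $g$ is jointly continuous in the preparation and $\delta$. In particular, an optimal preparation exists.

Our tool is the following form of the log-singularity expansion [3], proved in the End Matter. New weight outside the support of a state raises its entropy at order $L(\epsilon)$, whereas tilting the support does not.

***Lemma 1.***—In a fixed finite dimension, consider states given by finite sums
$$\sigma_\epsilon=\sum_j\big[\alpha_j+\sqrt\epsilon\,\beta_j+O(\epsilon)\big]+\epsilon\sum_l\big[\zeta_l+O(\sqrt\epsilon)\big],$$
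and let $\Pi$ project onto the span of the $\alpha_j$. Suppose either that all $\beta_j$ vanish, or that the $\alpha_j$ are linearly independent and all $\Pi\beta_j$ vanish. Then, as $\epsilon\to0^+$,
$$S(\sigma_\epsilon)=S(\sigma_0)+L(\epsilon)\sum_l\|(I-\Pi)\zeta_l\|^2+O(\epsilon).$$

***Theorem 2.***—Fix $0<t<\gamma^2$. For all sufficiently small $\delta>0$, every optimal preparation has a branch $x$ in which all three labels occur and the vectors $\phi_i\otimes u_{xi}$ are linearly independent. Let $\Pi$ project onto their span. There are a label $k$ and a unit vector $v\perp u_{xk}$ in the span of $u_{x1},u_{x2},u_{x3}$ such that

$$
\eta:=\|\Pi(\phi_k\otimes v)\|^2\ge\frac{1-|\langle\phi_1|\phi_3\rangle|}{2}. \tag{3}
$$

*Proof.* Take $\delta\ge0$ small enough that $|\langle\phi_i|\phi_j\rangle|^2>t$ for all $i,j$.

*Every branch of an optimizer contains every label.* Suppose $p(x,i)=0<p(x,j)$. Move weight $\epsilon$ of label $i$ from another branch into $x$, and give it the memory $u_{xj}$. Since $1-\kappa+\mu=0$,
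$$g=H(XY)-\kappa S(XRP)+\mu S(XP).$$
Apply Lemma 1 with $\beta=0$ to each term. The coefficient of $L(\epsilon)$ is $1$ in $H(XY)$ and $0$ in $S(XP)$. In $S(XRP)$ it is at most $1-|\langle\phi_i|\phi_j\rangle|^2$, because $|x\rangle\otimes\phi_j\otimes u_{xj}$ lies in the old support. Thus $g$ rises by at least $\kappa(|\langle\phi_i|\phi_j\rangle|^2-t)L(\epsilon)+O(\epsilon)$. This is positive for small $\epsilon$, contradicting optimality.

*Some branch has memories that are not all parallel.* First let $\delta=0$, so that $\phi_1=\phi_2$. Suppose that a branch of an optimizer has posterior $q$ and a single memory ray $u$. Replace the memory of label 3 by $\sqrt{1-\epsilon}\,u+\sqrt\epsilon\,u^\perp$, with $u^\perp$ a unit vector orthogonal to $u$.

The original branch state on $RP$ mixes the two independent vectors $\phi_1\otimes u$ and $\phi_3\otimes u$. The change tilts the second in a direction orthogonal to both, so $S(RP)$ changes by $O(\epsilon)$ by Lemma 1. The state on $P$ was pure and is now a qubit state of determinant $q_3(1-q_3)\epsilon$. Hence $S(P)$ rises by $q_3(1-q_3)L(\epsilon)+O(\epsilon)$. The first step gives $0<q_3<1$, so $g$ rises. At $\delta=0$, therefore, no branch of an optimizer has a single memory ray.

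Now suppose that along a sequence $\delta\to0$ there were optimizers with a single memory ray in each branch. A subsequence would converge to an optimizer at $\delta=0$ with the same property, which we have just excluded. For small $\delta>0$ we may thus fix a branch whose memories $u_i=u_{xi}$ are not all parallel.

*The product vectors are independent.* For small $\delta>0$ the signals are three distinct qubit rays. Suppose $\sum_jz_j\phi_j\otimes u_j=0$ with $z_i\ne0$, and call the other two labels $j$ and $l$. Applying $\langle\phi_j^\perp|$ to $R$ shows that $u_i$ is parallel to $u_l$. Applying $\langle\phi_l^\perp|$ shows that $u_i$ is parallel to $u_j$. This contradicts the choice of branch.

*A dimension count gives $v$.* The range of $\Pi$ has dimension three, so it contains a unit vector $\xi$ orthogonal to $\phi_1\otimes u_1$ and $\phi_3\otimes u_3$. For $k=1,3$, the vector $v_k=(\langle\phi_k|\otimes I)\xi$ lies in the span of the memories and is orthogonal to $u_k$. The least eigenvalue of $[\phi_1]+[\phi_3]$ on the qubit $R$ is $1-|\langle\phi_1|\phi_3\rangle|$, so
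$$\|v_1\|^2+\|v_3\|^2\ge1-|\langle\phi_1|\phi_3\rangle|.$$
Choose the longer $v_k$ and set $v=v_k/\|v_k\|$. Then $\eta\ge|\langle\xi|\phi_k\otimes v\rangle|^2=\|v_k\|^2$, which proves Eq. (3). ∎

***One swap beats separate preprocessing.***—An instrument is a finite family of maps $V_x:A\to DP$ with $\sum_xV_x^\dagger V_x=I$. Alice conveys the outcome $X$ and the output $D$ to Bob, and keeps $P$. The instrument's yield and cost are

$$
\begin{aligned}
E&=-S(D|BX)=S(B|X)-S(RP|X),\\
C&=I(DX:R|B)=S(R|B)+S(R|PX),
\end{aligned} \tag{4}
$$

where the second forms hold because $DPBR$ is pure given $X$.

As in Ref. [1], the operational setting is that of the static capacity theorem ([4, Theorem 2]; see also [2, Theorem 3.1]). At zero net qubit rate it says that the achievable pairs $(c,e)$, of bits spent and ebits gained per copy, form the closure of the pairs satisfying
$$c\ge C/n,\qquad e\le E/n$$
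for some $n$ and some instrument on $n$ copies. The theorem's third inequality is redundant here because $I(X:R|B)\le C$. Thus $E_{\rm coll}(c)$ is the largest such $e$, and $E_{\rm sep}(c)$ is the largest when only $n=1$ is allowed. Resource conversions are part of the theorem, and time sharing amounts to including a coin in $X$.

The *score* of an instrument is

$$
E-\mu C=S(B|X)-\kappa S(RP|X)+\mu S(P|X)-\mu S(R|B), \tag{5}
$$

and $\mathcal S$ denotes its supremum on one copy. Yields and costs add for product instruments. The idle instrument $P=A$ has $E=C=0$. We need three facts from Refs. [1, 2], and include their proofs.

*The helper has $\mathcal S(M)=0$.* It is symmetric under $B\leftrightarrow R$, so weak monotonicity gives $2S(D|BX)=S(D|BX)+S(D|RX)\ge0$. Hence $E\le0\le C$, and idling is optimal.

*The data have $\mathcal S(N)=\max g$.* Here $S(R|B)=S(A)-S(B)=0$. Given an outcome $x$, let $q$ be the diagonal of Bob's state, so that $S(B)\le H(q)$. The state on $RP$ is $\sum_iq_i[\phi_i]\otimes\omega_i$ for some states $\omega_i$. The quantity $\kappa S(RP)-\mu S(P)=S(RP)+\mu S(R|P)$ is concave in each $\omega_i$. We can therefore replace the $\omega_i$ by pure states, one at a time, without increasing it. This bounds Eq. (5) by the value of a preparation. Conversely, the instrument

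$$
V_x|i\rangle=\sqrt{p(x|i)}\,|i\rangle_D|u_{xi}\rangle_P \tag{6}
$$

leaves Bob's state diagonal and has score exactly $g$.

*Sectors can be averaged.* For an instrument on $\rho^{\otimes n}$, let $E_f$ and $C_f$ refer to its restriction to the sector word $f\in\{N,M\}^n$. Then

$$
E=2^{-n}\sum_fE_f,\qquad C\ge2^{-n}\sum_fC_f, \tag{7}
$$

with equality if $X$ includes the word. Indeed, each of $A,B,R$ carries a copy of the random word $F$, so the marginals on $A$, $B$, $DBX$ and $RPX$ are block diagonal in $F$. It follows that $S(D|BX)$ and $S(R|B)=S(A)-S(B)$ equal their averages over words, while $S(R|PX)$ exceeds its average by $H(F|PX)\ge0$.

*Proof of Theorem 1.* Fix the price so that $0<t<\min\{\gamma^2,(1-\gamma)/4\}$. For small $\delta>0$, Theorem 2 provides an optimal preparation and $x,k,v$ with $\eta>2t$. None of these depends on $a$. Write $q_i=p(i|x)$ and $u_i=u_{xi}$.

*The swap.* On a data–helper pair, Alice applies Eq. (6) to the data and idles the helper. She keeps $P'=PA_M$, and the score is $\mathcal S(N)$. If the outcome is $x$, she now applies, controlled on $D=k$, the unitary on $P'$ that exchanges
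$$u_k\otimes|1\rangle\ \longleftrightarrow\ v\otimes|0\rangle$$
and fixes their orthogonal complement. In particular it fixes $u_k\otimes|0\rangle$, since $v\perp u_k$. The only entropies in Eq. (5) that can change are $S(P')$ and $S(RP')$ in branch $x$, where $R=R_NR_M$.

Let $m_i^0$ and $m_i^1$ be Alice's vectors on $P'$ for label $i$ and helper parity $0$ or $1$. Before the swap they are $u_i\otimes|0\rangle$ and $u_i\otimes|1\rangle$. The swap changes only $m_k^1$, which becomes $v\otimes|0\rangle$. Both before and after it, the branch states are

$$
\begin{aligned}
\rho_{P'}&=\sum_iq_i\Big\{\big(1-2a(1-a)\big)[m_i^0]+2a(1-a)[m_i^1]\Big\},\\
\rho_{R_NP'R_M}&=\sum_iq_i[\phi_i]\otimes\Big\{(1-a)\big[\sqrt{1-a}\,m_i^0\otimes|0\rangle+\sqrt a\,m_i^1\otimes|1\rangle\big]\\
&\hspace{7.5em}+a\big[\sqrt{1-a}\,m_i^1\otimes|0\rangle+\sqrt a\,m_i^0\otimes|1\rangle\big]\Big\}.
\end{aligned}
$$

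The two terms in the second state correspond to Bob's bit $b=0,1$.

Lemma 1 applies to both states with $\epsilon=a$. For the first, take $\alpha_i=\sqrt{q_i}\,m_i^0$, $\beta_i=0$ and $\zeta_i=\sqrt{2q_i}\,m_i^1$. For the second, take
$$\alpha_i=\sqrt{q_i}\,\phi_i\otimes m_i^0\otimes|0\rangle,\quad
\beta_i=\sqrt{q_i}\,\phi_i\otimes m_i^1\otimes|1\rangle,\quad
\zeta_i=\sqrt{q_i}\,\phi_i\otimes m_i^1\otimes|0\rangle.$$
These $\alpha_i$ are independent by Theorem 2, and the last factor makes every $\beta_i$ orthogonal to their span.

The swap leaves all $\alpha_i$ unchanged. Before the swap every $\zeta_i$ is orthogonal to the span of the $\alpha$'s, since it has $A_M$ in state $|1\rangle$. After the swap $\zeta_k$ lies entirely in that span for the first state, and has a fraction $\eta$ of its squared norm there for the second. The coefficients of $L(a)$ are therefore as follows.

| | Before the swap | After the swap |
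|---|---|---|
| $S(P')$ | $2$ | $2-2q_k$ |
| $S(RP')$ | $1$ | $1-\eta q_k$ |

Let $E_{NM}$ and $C_{NM}$ be the yield and cost with the swap. By Eq. (5), the pair's surplus is

$$
\Delta:=E_{NM}-\mu C_{NM}-\mathcal S(N)-\mathcal S(M)=\kappa\,p(x,k)\,(\eta-2t)\,L(a)+O(a). \tag{8}
$$

It is positive for all sufficiently small $a>0$. Fix such an $a$.

*From a pair to copies of $\rho$.* Equation (7) with $n=1$ gives

$$
E_{\rm sep}(c)\le\tfrac12\mathcal S(N)+\mu c. \tag{9}
$$

On two copies, Alice reads both sectors. She uses the pair instrument on $NM$ and $MN$, uses Eq. (6) twice on $NN$, and idles on $MM$. By Eq. (7) her score per copy is $\mathcal S(N)/2+\Delta/4$. At her cost per copy, $c_2$, she exceeds the bound (9) by $\Delta/4$.

On $n$ copies, she reads all sectors, pairs the $j$th data copy with the $j$th helper, and idles whatever is left. The expected number of pairs is $n/2-O(\sqrt n)$. Her cost per copy tends to $c_*=C_{NM}/2$, and so
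$$E_{\rm coll}(c_*)\ge\tfrac12E_{NM}=\tfrac12\mathcal S(N)+\mu c_*+\tfrac12\Delta\ge E_{\rm sep}(c_*)+\tfrac12\Delta.$$

*The endpoints.* Bob can turn $\rho_{AB}$ into $\rho_{AR}$ after reading the sector. In $N$ he measures $i$ and prepares $\phi_i$, and in $M$ he outputs his qubit. So $\rho$ is degradable. For degradable states the one-way distillable entanglement $D_\to$ equals $I(A\rangle B)$ [5], which here is $S(B)-S(R)=J_1$.

Reading the sector, taking $D=A$ on data and idling on helpers gives a one-copy instrument with $(C,E)=(c_0,J_1)$. The End Matter proves the converse bounds $E_{\rm coll}(0)\le0$, $E_{\rm coll}\le J_1$, and $E_{\rm coll}(c)<J_1$ for $c<c_0$. Since $0\le E_{\rm sep}\le E_{\rm coll}$, items 1 and 2 follow. The yields thus agree at $c=0$ and for all $c\ge c_0$. The budgets $c_2$ and $c_*$, at which they differ, must lie in $(0,c_0)$. This proves items 3 and 4. ∎

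***Discussion.***—The states, the use of the helper's parity to rotate a memory, and the matching of sectors are Polloreno's [1]. The outline of the endpoint bounds is also his. The reduction to flagged pure memories is Wilde's [2, Sec. 8], as is the discovery that a quantum memory can beat classical ones for two labels. The second step of Theorem 2 is a qualitative version of that advantage.

Siddhu [3] introduced log-singularities as a source of positive and nonadditive coherent information. Singh and Datta [6] developed the perturbative test for positivity, and Leditzky *et al.* [7] used the method for the platypus channel. The nonadditivity examples of Refs. [3, 7] start from a one-copy optimizer of known form. Here the expansion also supplies the needed information about the optimizer, and the dimension count in Eq. (3) replaces the geometry of Ref. [1].

The simplification comes from perturbing an exact optimizer. Reference [1] perturbs the best qubit memory, and must then show that its shortfall from the true optimum is smaller than the gain. That analysis gives the explicit scaling $2a(1-a)=\delta^4$, which is not part of the theorem's statement and which we do not recover. In terms of the helper noise, both arguments give a surplus of order $a\log(1/a)$. Ours covers every positive $w$, including the choice $(1/4,1/4,1/2)$ of Ref. [1], and relaxes the price condition from $t<\min\{\gamma^2,(1-\gamma)/8\}$ to $t<\min\{\gamma^2,(1-\gamma)/4\}$.

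---

[1] A. M. Polloreno, Superadditivity of entanglement distillation with limited forward classical communication, arXiv:2611.40660 (2026).

[2] M. M. Wilde, Static classical–quantum–entanglement trade-offs: an entropic converse and single-letter characterizations, arXiv:2609.23298 (2026).

[3] V. Siddhu, Entropic singularities give rise to quantum transmission, Nat. Commun. **12**, 5750 (2021), arXiv:2003.10367.

[4] M.-H. Hsieh and M. M. Wilde, Trading classical communication, quantum communication, and entanglement in quantum Shannon theory, IEEE Trans. Inf. Theory **56**, 4705 (2010).

[5] F. Leditzky, N. Datta, and G. Smith, Useful states and entanglement distillation, IEEE Trans. Inf. Theory **64**, 4689 (2018).

[6] S. Singh and N. Datta, Detecting positive quantum capacities of quantum channels, npj Quantum Inf. **8**, 50 (2022).

[7] F. Leditzky, D. Leung, V. Siddhu, G. Smith, and J. A. Smolin, Generic nonadditivity of quantum capacity in simple channels, Phys. Rev. Lett. **130**, 200801 (2023).

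[8] A. Chefles, Unambiguous discrimination between linearly independent quantum states, Phys. Lett. A **239**, 339 (1998).

[9] A. Winter, Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints, Commun. Math. Phys. **347**, 291 (2016).

## End Matter

***Proof of Lemma 1.***—Under either hypothesis there is a linear map $K=(I-\Pi)K\Pi$ with $K\alpha_j=\beta_j$ for all $j$. The unitary $\exp[\sqrt\epsilon\,(K^\dagger-K)]$ sends $\alpha_j+\sqrt\epsilon\,\beta_j$ to $\alpha_j+O(\epsilon)$, and $\zeta_l$ to $\zeta_l+O(\sqrt\epsilon)$. We may therefore assume $\beta=0$. In blocks with respect to $\Pi$ and $I-\Pi$,

$$
\sigma_\epsilon=\begin{pmatrix}\Sigma&Q\\Q^\dagger&\epsilon\Lambda\end{pmatrix},\qquad
\Sigma=\sigma_0+O(\epsilon),\quad Q=O(\epsilon),\quad \Lambda=\sum_l[(I-\Pi)\zeta_l]+O(\sqrt\epsilon).
$$

Since $\sigma_0$ is invertible on the range of $\Pi$, the map $K_1=Q^\dagger\Sigma^{-1}$ is $O(\epsilon)$. Conjugating by $\exp(K_1^\dagger-K_1)$ gives $(\Sigma\oplus\epsilon\Lambda)+O(\epsilon^2)$.

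By Weyl's eigenvalue inequality, the positive eigenvalues of $\sigma_0$ move by $O(\epsilon)$, so they contribute $S(\sigma_0)+O(\epsilon)$ to the entropy. The remaining eigenvalues are $\epsilon\lambda_r$, with $\lambda_r\ge0$ and $\sum_r\lambda_r=\operatorname{Tr}\Lambda+O(\epsilon)$. They contribute
$$L(\epsilon)\sum_r\lambda_r-\epsilon\sum_r\lambda_r\log\lambda_r=L(\epsilon)\sum_l\|(I-\Pi)\zeta_l\|^2+O(\epsilon).\qquad∎$$

***Endpoint bounds in Theorem 1.***—These bounds use only that $w$ is positive and that the signals are three distinct qubit rays. Following Ref. [1], we reduce to one label, use two signals at zero budget, and use a binary readout at maximum yield. We give a direct proof of the reduction, and an elementary concavity argument replaces the structure theorem for quantum Markov chains used there.

***Lemma 2.***—For every instrument on $\rho^{\otimes n}$ there is a state $\sum_iw_i[i]_Y\otimes[\phi_i]_{R_N}\otimes\omega_i^U$, with $U$ finite dimensional, such that

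$$
2E/n\le H(Y|R_NU),\qquad 2C/n\ge S(R_N|U). \tag{10}
$$

*Proof.* Fix a word $f$ with $d$ data copies. Let $\mathbf R=R_1\cdots R_d$ be their references, and let $\mathbf Y=Y_1\cdots Y_d$ be the labels obtained by measuring Bob's data registers. Let $B_M$ and $R_M$ collect the helper registers, and put $T=R_MPX$. Then
$$S(B|X)\le S(\mathbf YB_M|X)=S(\mathbf YR_M|X)\le S(\mathbf YR_MP|X)=S(\mathbf Y\mathbf RR_MP|X).$$
The first step holds because dephasing cannot lower entropy, and the second by the symmetry $B_M\leftrightarrow R_M$. For the third, the quantities $S(P|R_M\mathbf YX)$ and $S(P|B_M\mathbf YX)$ are equal by symmetry, and their sum is nonnegative by weak monotonicity. The last holds because $\mathbf R$ is pure given $\mathbf Y$. Equation (4) now gives $E_f\le H(\mathbf Y|\mathbf RT)$.

Data copies contribute nothing to $S(R|B)$, so weak monotonicity also gives
$$C_f=S(R_M|B_M)+S(R_M|PX)+S(\mathbf R|T)\ge S(\mathbf R|T).$$
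With $U_j=TY_{<j}R_{>j}$, the chain rule and strong subadditivity yield

$$
\begin{aligned}
E_f&\le\sum_jH(Y_j|Y_{<j}\mathbf RT)\le\sum_jH(Y_j|R_jU_j),\\
C_f&\ge\sum_jS(R_j|R_{>j}T)\ge\sum_jS(R_j|U_j).
\end{aligned}
$$

Each state on $Y_jR_jU_j$ has the form required by the lemma. There are $n2^{n-1}$ pairs $(f,j)$. Choose one uniformly at random, and let $U$ hold the choice together with the corresponding $U_j$. Equation (7) then gives Eq. (10). ∎

*Zero budget.* Prepare a second copy $R_N'$ of the signal from $Y$. For distinct labels $i,j,l$, the vector $\phi_j^\perp\otimes\phi_l^\perp$ is orthogonal to $\phi_j^{\otimes2}$ and $\phi_l^{\otimes2}$, but not to $\phi_i^{\otimes2}$. Suitable small multiples of the three corresponding projectors, completed to a measurement, reveal $Y$ with a probability $\nu>0$ independent of $Y$ and otherwise report failure [8]. Data processing and strong subadditivity give
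$$\nu H(Y|R_NU)\le\nu H(Y|U)\le I(Y:R_NR_N'|U)=S(R_NR_N'|U)\le2S(R_N|U).$$
By Eq. (10), $E_{\rm coll}(c)\le2c/\nu$, which vanishes at $c=0$.

*Maximum yield.* Since $H(Y|R_N)=2J_1$, Eq. (10) gives
$$2E/n\le2J_1-I(Y:U|R_N).$$
Hence $E_{\rm coll}\le J_1$. Consider any sequence of instruments with $E/n\to J_1$, so that $I(Y:U|R_N)\to0$. We claim that $\|\omega_i-\omega_j\|_1\to0$ for all $i,j$.

Otherwise some $\|\omega_i-\omega_j\|_1$ stays bounded away from zero along a subsequence. Measure the projector onto the positive part of $\omega_i-\omega_j$ to obtain a bit $Z$, and pass to a further subsequence on which the law of $(Y,Z)$ converges. In the limit $Z$ depends on $Y$, while data processing and continuity give $I(Y:Z|R_N)=0$. This equality says that $G(w)=\sum_z\Pr(Z=z)\,G(q^z)$, where $q^0\ne q^1$ are the posteriors and
$$G(q)=H(q)-S\Big(\sum_iq_i[\phi_i]\Big)$$
is the conditional entropy $H(Y|R_N)$ at prior $q$.

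The function $G$ is concave, so it must be affine on the segment from $q^0$ to $q^1$, which passes through $w$. The matrix $\sum_iq_i[\phi_i]$ is positive definite except at the vertices of the probability triangle. Thus $G$ is real analytic in the interior, and it is affine along the whole chord containing that segment. A chord through an interior point has an endpoint that is not a vertex. There $H(q)$ has infinite slope and the second term of $G$ has finite slope. This contradiction proves the claim.

It follows that $\rho_{R_NU}-\rho_{R_N}\otimes\omega_1\to0$ in trace norm. For a qubit $R_N$, states at trace distance at most $\epsilon$ have values of $S(R_N|U)$ differing by at most $2\epsilon+(1+\epsilon)h_2\big(\epsilon/(1+\epsilon)\big)$, where $h_2$ is the binary entropy, whatever the dimension of $U$ [9, Lemma 2]. Therefore $S(R_N|U)\to S(R_N)=2c_0$, and Eq. (10) gives $\liminf C/n\ge c_0$. So $E_{\rm coll}(c)<J_1$ whenever $c<c_0$. ∎
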